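\documentclass[aps,pre,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{The two-step relaxation of the connectivity-three $p$-spin model can be computed at large $p$ and low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Glauber dynamics of the Ising $p$-spin model on a random regular hypergraph of connectivity $c$, after a quench from infinite temperature. We compute the relaxation of the energy rigorously when $p\to\infty$ after the thermodynamic limit, assuming $e^{-2\beta}\le p^{-A}$ for a constant $A$. For $c=3$ this covers all positive temperatures below a fixed fraction of the dynamical one. The density of unsatisfied plaquettes then falls as $1/(pt)$, rests on a plateau of order $1/p$, and falls again as $(\frac{40}{3}e^{-2\beta}p^3t)^{-1/2}$. It finally stays forever at $p^{-2+o(1)}$, the same power of $p$ as at the dynamical transition. The second step differs from the prediction of the second-order mean-field closure by a temperature-independent factor in the unit of time, which we obtain explicitly. For even $c\ge4$ the first-order closure is asymptotically exact, and the final density $p^{-2/(c-2)+o(1)}$ is reached without activation. In both cases the last factor $p^{o(1)}$ of the relaxation is left unresolved.
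\end{abstract}

\maketitle

\section{Introduction}

How fast a frustrated system loses its energy, and where it stops, are basic questions in the physics of glasses and in the analysis of local search algorithms. For fully connected spherical models there are closed equations for correlation and response \cite{CK,BDG}. In the pure case the threshold energy of the low-temperature dynamics has been established rigorously \cite{Sellke}, while mixed models behave in a more complicated way \cite{Folena}.

Much less is known for discrete spins on sparse graphs. The standard example is the diluted $p$-spin model \cite{Franz}. Its dynamical temperature $T_d$ is located by a reconstruction problem on a tree \cite{MS,MM}, but that is an equilibrium computation. Quenches have been studied by simulation \cite{MRT}, by approximate closures of the master equation in the spirit of Ref.~\cite{SW}, and by cavity methods for synchronous updates \cite{Maier}. Bellitti, Ricci-Tersenghi and Scardicchio \cite{Bellitti} found that a closure fails once the dynamics passes the energy where greedy descent is blocked. They attributed this to collective rearrangements and left the description of that regime open.

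Machado, Mulet and Ricci-Tersenghi \cite{MMR} introduced a hierarchy of closures, CDA-1, CDA-2, and so on. For $p=3$ and odd connectivity, CDA-2 reproduces the two steps seen in simulations. However, it leaves the plateau too fast and ignores the threshold. They repaired this by stretching time with a factor $\hat\tau(e)$, assumed to be independent of temperature and fitted to Monte Carlo data. This raises three questions. Does the true dynamics obey such a law? What is $\hat\tau$? Does the relaxation end where point-to-set correlations appear?

We answer them for connectivity three, large $p$ and low temperature, the last one at the level of exponents. We also show that for even connectivity no activated step is needed at this accuracy. No closure is assumed. The main difficulty is that the second step is driven by rare arrangements of three defects, so even weak correlations inherited from the past could change its rate. We control them through the lowest energy accessible with the spins that have already moved.

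Several ingredients are borrowed. The language of reacting defects comes from plaquette models \cite{NM,BGS}, and plateaus after a quench have been proved for the one-dimensional East model \cite{FMRT}. Cutting a tree into independent branches is the dynamic cavity method \cite{KM}. The arrest follows from Gallager's counting argument \cite{Gallager} and the interpolation of Gamarnik and Sudan \cite{GS}. The even case uses Yau's relative entropy inequality \cite{Yau}.

Section~\ref{sec:results} states the results. Section~\ref{sec:first} sets up the cavity description and treats the first step, Section~\ref{sec:second} the second step, and Section~\ref{sec:threshold} the arrest. The longer estimates are in the appendices.

\section{Defects and their relaxation law}\label{sec:results}

The Hamiltonian is minus the sum, over $M$ plaquettes, of the product of their $p$ spins. Every spin belongs to $c$ plaquettes, and the hypergraph is drawn from the configuration model. We call a plaquette a \emph{site}, and say that it holds a \emph{particle}, $\eta_v=1$, if it is unsatisfied. A spin is then a set of $c$ sites, and flipping it exchanges its occupied and empty sites. A spin with $u$ particles has the Glauber rate
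\begin{equation}
r(u)=\frac{1}{1+z^{2u-c}},\qquad z=e^{-2\beta}.
\end{equation}
We give each spin a Poisson clock of rate one with uniform marks in $[0,1]$. It flips at a ring whose mark is below $r(u)$. The initial spins are uniform.

Up to a fixed time, a site depends on finitely many clocks almost surely. As $M\to\infty$, local averages therefore converge to those of the process on the infinite hypertree, started from independent fair $\eta_v$. Random coupling signs give the same limit. By \emph{density} we mean the expected number per site in this limit. The density of particles is $\rho(t)$, and the energy per plaquette is $e=2\rho-1$.

Below, $p\to\infty$, while $z$ and $t$ may depend on $p$. We write $\sim$ when a ratio tends to one, and $\asymp$ when it stays between positive constants.

\begin{theorem}\label{thm:odd}
There is an absolute constant $A$ such that the following holds for $c=3$, $0<z\le p^{-A}$ and every fixed $\kappa\in(0,1)$:
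\begin{align}
\rho(t)&\sim (2+pt)^{-1} &&\text{if } t\to0,\label{eq:step1}\\
\rho(t)&\asymp p^{-1} &&\text{if } 1\le t\le (zp)^{-1},\label{eq:plateau}\\
\rho(t)&\sim \big(\tfrac{40}{3}\,zp^3t\big)^{-1/2} &&\text{if } zpt\to\infty \text{ and } zt\le p^{1-\kappa},\label{eq:step2}\\
\rho(t)&=p^{-2+o(1)} &&\text{if } zt\ge p.\label{eq:end}
\end{align}
\end{theorem}

For even $c=2k$, the CDA-1 equation of Ref.~\cite{MMR} at zero temperature reads
\begin{equation}\label{eq:CDA1}
\dot\phi=-\mathcal F(\phi),\qquad \mathcal F(\phi)=\frac pc\sum_{u>k}(2u-c)\binom cu\phi^u(1-\phi)^{c-u},\qquad \phi(0)=\tfrac12 .
\end{equation}
Its solution has no plateau: $\phi\sim[\binom{c}{k+1}pt]^{-1/k}$ when $pt\to\infty$.

\begin{theorem}\label{thm:even}
For every fixed even $c\ge4$ there is a constant $A$ such that the following holds for $0\le z\le p^{-A}$ and every fixed $\kappa>0$. If $t\le p^{2/(c-2)-\kappa}$, then $\rho(t)\sim\phi(t)$. If $t\ge p^{2/(c-2)}$, then $\rho(t)=p^{-2/(c-2)+o(1)}$.
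\end{theorem}

\begin{proposition}\label{prop:threshold}
Fix $c\ge3$ and let $p$ be large.

(a) At every temperature and every time, $\rho(t)\ge c_0\,p^{-2/(c-2)}/\log p$, where $c_0>0$ depends only on $c$.

(b) For $c=3$, the point-to-set correlation of the paramagnetic measure on the tree persists at infinite distance if its particle density is at most $1/(64p^2)$. It vanishes if the density is at least $2/p^2$.
\end{proposition}

For $c=3$ the dynamical transition thus occurs at a density of order $p^{-2}$, matching Eq.~\eqref{eq:end}, and $T_d\sim1/\log p$. The hypothesis of Theorem~\ref{thm:odd} means $0<T\le(2/A+o(1))\,T_d$.

Let us compare Eq.~\eqref{eq:step2} with CDA-2. This calculation concerns only the closure and is not used in the proofs. Let $\hat P(u)$ be the fraction of spins with $u$ particles. Below the plateau, to leading order in $z$, we have $\hat P(1)=3\rho$ and $\hat P(2)=zy$. Eliminating the fast variable $y$ from the CDA-2 equations gives
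\begin{equation}
y-3\rho=\frac{2(p-1)\rho\,(6\rho+y)}{1-\rho},\qquad \dot\rho=-\frac p3\,z\,(y-3\rho).
\end{equation}
For $p\rho\ll1$ this is $\dot\rho\simeq-6zp^2\rho^2$, whereas Eq.~\eqref{eq:step2} solves $\dot\rho=-\frac{20}{3}zp^3\rho^3$. The closure has the right Arrhenius factor, and its unit of time must be multiplied by
\begin{equation}\label{eq:tau}
\hat\tau(e)=\frac{9}{10\,p\rho}=\frac{9}{5p\,(1+e)} .
\end{equation}
This does not depend on temperature. Between plateau and threshold it has the power-law form proposed in Ref.~\cite{MMR}, with exponent one. It says nothing about the critical exponent at the threshold itself.

\section{Cavity description and the first step}\label{sec:first}

In this section and the next, $c=3$ and $t\le p/z$. We set
\[
\delta=\kappa/100,\qquad t_1=p^{-\delta}.
\]
The constants $C$ and $c_0>0$ may depend on $\kappa$, and $\Lambda$ is a fixed power of $\log p$. All three may change from line to line.

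A quantity is \emph{negligible} if it is smaller than every power of $p$, or at most $z^{1/4}$ times an absolute power of $p$. Such errors will only be multiplied by absolute powers of $p$. For $A$ large they contribute $O(p^{-10})$, and we omit them from the formulas.

\subsection{Removing the virtual flips}

A ring is \emph{low} if its mark is below $r(1)$. A flip with $u=1$ is a \emph{split}: one particle is replaced by two \emph{products}. A \emph{partner} of a site is a spin that contains it and has a particle on another site. Two spins are adjacent if they share a site. The \emph{zone} of a spin consists of the spins within distance three of it.

A split of $a$ is \emph{pending} if no spin of its zone had $u\ge2$ just before it. It remains pending until the next flip or low ring in the zone. There are two normal outcomes, both at rings that are not low:
\begin{itemize}
\item The spin $a$ flips back. The split was \emph{virtual}.
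\item Another partner $b$ of one of the products flips. We call this a \emph{pair move}. If $a=\{v,j,x\}$ and $b=\{w,j,y\}$, one particle hops from $v$ to $x$ through $a$, and another from $w$ to $y$ through $b$. The site $j$ is the \emph{junction}.
\end{itemize}
Any other split, and any flip with $u=0$, is an \emph{accident}. The remaining flips have $u\ge2$ and are called \emph{merges}. The \emph{inputs} of a merge or pair move are the sites that held its particles.

\begin{lemma}\label{lem:acc}
The density of accidents up to time $p/z$ is negligible.
\end{lemma}

The proof is in Appendix~\ref{app:acc}. Let $\xi$ be the configuration $\eta$ with its pending splits undone. It changes by merges, pair moves and accidents, which we call \emph{moves}. A spin is pending with probability $O(z)$, so $\E\xi_v=\rho$ up to a negligible error. Only accidents add particles to $\xi$, so we may treat $\rho$ as non-increasing.

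A spin is \emph{fresh} until it takes part in a move, and \emph{used} afterwards. Let $\deg v$ be the number of used spins at $v$. Spins used before $t_1$ are \emph{early}, and \emph{early distance} is measured along paths of early spins.

\subsection{Independent branches}

Cut a finite connected set $S$ of spins, that is, forbid them to flip. The branches rooted at the sites of $S$ then evolve independently. We call this the cavity process, write $\E^\circ$ for its expectation, and classify its flips within each branch.

A site of a cut spin $a$ is \emph{active} by time $t$ if, in the cavity process, it is occupied in $\eta$ at some time of $[t_1,t]$, or it has a partner in its branch at a low ring of $a$ in $[t_1,t]$. For $v\in a$, let $\mathcal B_{a,v}$ be the event that $a$ rings before $\min(t,t_1)$ or that a site of $a$ other than $v$ is active. Let $\theta(t)$ be its probability. For $t\le t_1$ we have $\theta\le p^{-\delta}$.

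\begin{lemma}\label{lem:cav}
Up to negligible errors the following hold, (b) and (c) under the assumption $\theta(t)\le2p^{-\delta}$.

(a) Until a spin of $S$ is used, the moves are those of the cavity process.

(b) Cut one or two spins at $v$. Let $f\ge0$ be a function of the history of the branch of $v$ up to time $t$, bounded by an absolute power of $p$. Then $\E^\circ f\sim\E[f;\text{ the cut spins are fresh}]$.

(c) $\deg v\le4p^{1-\delta}$. If $f$ depends only on the particles and moves in the cluster of used spins at $v$, and is invariant under the symmetries of the tree that fix $v$, then $\E^\circ f\sim\E f$.
\end{lemma}

\begin{proof}
Had a virtual split not occurred, the adjacent spins would have had $u\le1$ and no low ring throughout its duration. They would not have flipped. Deleting the split thus changes no other flip. The classification of the flips is also unchanged unless there is an accident near $S$. This proves (a).

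Outside $\mathcal B_{a,v}$, whatever happens in the branch of $v$, the spin $a$ can hold two particles only after its own split. The products of that split have no other partner, so $a$ stays fresh. As $\mathcal B_{a,v}$ is independent of the branch of $v$, (b) follows.

The events $\mathcal B_{a,v}$ for $a\ni v$ are independent, so a binomial tail bound controls $\deg v$. Averaging (b) over the choice of the cut spins gives the last claim.
\end{proof}

\subsection{The first step}

\begin{lemma}\label{lem:first}
For $t\le t_1$ we have $\rho\sim(2+pt)^{-1}$. Except with negligible probability, a site lies on at most $\Lambda$ early spins. At time $t_1$, the density of pairs of particles within early distance $8$ is at most $\Lambda p^{-2+2\delta}$.
\end{lemma}

\begin{proof}
Low rings are negligible here, so all moves are merges. A merge with $u=2$ or $3$ removes $\binom u2$ particles. Thus $-\dot\rho$ is the density of pairs of particles that share a spin. A spin has not rung with probability $e^{-t}$, so by Lemma~\ref{lem:cav} the density $\pi$ of such pairs on fresh spins satisfies
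\begin{equation}\label{eq:pi}
(1+o(1))\,e^{-t}p\rho^2\le\pi\le(1+o(1))\,p\rho^2 .
\end{equation}
In particular $\rho\le C/(2+pt)$.

A spin that fills $v$ at its first use must ring while its other two sites are occupied in the cavity process. These events are independent over the spins at $v$ and have probability at most $C\int\rho^2\le C/p$. So at most $\log^2p$ of them occur, except with negligible probability. The flips at $v$ fill and empty it alternately. If $\deg v$ reaches $10\log^2p$, the spins used up to then must therefore have rung again at least $3\log^2p$ times. That count is dominated by a Poisson variable of mean $O(t_1\log^2p)$, which proves the second claim.

For $\ell\le8$, let $P_\ell$ be the density of pairs of particles joined by a path of $\ell$ used spins. By Lemma~\ref{lem:cav}, each member of a pair is removed through a spin that has not yet rung at rate $(1+o(1))p\rho(2-\rho)\ge(\frac32+o(1))p\rho$.

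A move creates at most $\Lambda$ pairs. Moves of used spins occur at rate at most $P_1$. The first move of a spin creates a pair only if one of its three branches has a particle at used distance between $1$ and $\ell$ from the root. If that root is an input, the distance is smaller than $\ell$. By independence, such moves occur at rate at most $Cp(\rho\sum_{i<\ell}P_i+\Lambda\rho^3)$. Hence
\begin{equation}
\dot P_\ell\le-(3+o(1))p\rho P_\ell+\Lambda p\rho\Big(\rho^2+\sum_{i<\ell}P_i\Big)+\Lambda P_1 .
\end{equation}
As long as $P_1\le\sqrt p\,\rho^2$, we have $-\dot\rho\sim p\rho^2$ and $p\rho\ge p^\delta/2$. The ratios $q_\ell=P_\ell/\rho^2$ then obey
\[
\dot q_\ell\le p\rho\Big[-\tfrac12q_\ell+\Lambda\Big(1+\sum_{i<\ell}q_i\Big)\Big].
\]
Induction on $\ell$ gives $q_\ell\le\Lambda$. So the condition on $P_1$ holds up to $t_1$, and the lemma follows.
\end{proof}

\section{The time scale of the second step}\label{sec:second}

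\subsection{Bounding the memory}

A site is \emph{touched} if it was occupied at $t_1$ or lies on a spin that has moved since. Let $U(t)$ be the density of touched sites. We measure how much a site has been visited by
\begin{equation}
h_v(t)=\int_{t_1}^tzp^2\rho(s)\,\xi_v(s)\,ds+n_v(t),
\end{equation}
where $n_v$ counts the departures from $v$ through fresh spins after $t_1$. The site is a \emph{hub} once $h_v\ge H_*:=2^{\lceil5/\delta\rceil}p^\delta$.

Let $\bar t\le p^{1-\kappa}/z$ be the largest time such that, throughout $[t_1,\bar t]$,
\begin{equation}\label{eq:boot}
\theta\le2p^{-\delta},\qquad U\le p^{-1+2\delta},\qquad \int_{t_1}^tzp^3\rho^2ds\le\log^2p,\qquad \rho\ge p^{-2+25\delta},
\end{equation}
and the density of particles on hubs is at most $\rho/2$. These five conditions involve continuous functions of $t$ and hold strictly at $t_1$. We shall show that they hold strictly at $\bar t$, which forces $\bar t=p^{1-\kappa}/z$.

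Up to $\bar t$, Eq.~\eqref{eq:pi} remains valid and gives $p\rho\le C$ for $t\ge1$. A site that is not a hub satisfies
\begin{equation}\label{eq:occ}
z\int_{t_1}^t\xi_v\,ds\le Cp^{-24\delta}.
\end{equation}
A site receives the product of a split at rate at most $2zp\rho$, and it has a partner with probability at most $2p\rho$. By Lemma~\ref{lem:cav}(b) and Eq.~\eqref{eq:boot}, it is active with probability at most
\begin{equation}\label{eq:active}
C\Big(U+\int_{t_1}^t zp\rho\,ds\Big)\le\Lambda p^{-25\delta}.
\end{equation}
So the condition on $\theta$ is strict.

A \emph{chain} is a path of two or three spins with distinct junctions, in which each spin has one designated input that is not a junction.

\begin{lemma}\label{lem:fresh}
Let $t\le\bar t$. Cut a chain and condition on the cavity histories of the branches of its inputs. If at most one input is a hub, all spins of the chain are fresh at time $t$ with probability $1-o(1)$, accidents aside.
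\end{lemma}

\begin{proof}
With probability $1-o(1)$ no spin of the chain rings before $t_1$. By Eq.~\eqref{eq:active}, no site other than an input is active. By Eq.~\eqref{eq:occ}, no low ring of the chain finds two inputs occupied. A spin of the chain then holds two particles only after its own split, and that split is virtual.
\end{proof}

The next statement, proved in Appendix~\ref{app:memory}, says that used spins do not matter for the energy.

\begin{proposition}\label{prop:memory}
Up to time $\bar t$ we have $U\le Cp^{-1+\delta}$. The following three quantities are $O(p^{-2+8\delta})$: the density $K$ of merges at used spins after $t_1$, the density of particles on hubs, and
\begin{equation}
I=\int_{t_1}^{\bar t}zp\rho\;\E[\xi_v\deg v]\,dt .
\end{equation}
\end{proposition}

In particular, the conditions on $U$ and on hubs are strict. We also need an elementary bound:
\begin{equation}\label{eq:hop}
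\text{a given particle hops through a given spin $a$ at rate at most }3z .
\end{equation}
Here and below a pair move is dated by its initial low ring. The spin $a$ itself splits at rate at most $z$. Otherwise fix one of the two possible junctions, and let it have $n$ partners, including $a$. The other $n-1$ split at total rate at most $(n-1)z$. After such a split, $a$ is the first to flip with probability at most $1/n$. This proves Eq.~\eqref{eq:hop}.

\subsection{The kinetic equation}

Energy is lost through chains of three spins whose inputs are all occupied. There are $4p(p-1)^2$ such chains per site. If an end spin splits, the middle spin competes with it and wins with probability $\frac12$. If the middle spin splits, one of the two ends wins with probability $\frac23$. In either case the pair move leaves two particles on the remaining spin, which merges. The total rate is
\begin{equation}\label{eq:rate}
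\big(\tfrac12+\tfrac12+\tfrac23\big)\,r(1)\sim\tfrac53z .
\end{equation}
Further partners can only lower these probabilities.

We claim that for $t_1\le t<t'\le\bar t$,
\begin{equation}\label{eq:upper}
\rho(t)-\rho(t')\le\big(\tfrac{20}3+o(1)\big)\int_t^{t'}zp^3\rho^3ds+4p\rho(t)^2+Cp^{-2+8\delta},
\end{equation}
and that, if also $t\ge1$,
\begin{equation}\label{eq:lower}
\rho(t)-\rho(t')\ge\int_t^{t'}\max\big\{c_0,\ \tfrac{20}3-Cp\rho-o(1)\big\}\,zp^3\rho^3ds .
\end{equation}

\emph{Proof of Eq.~\eqref{eq:upper}.} Merges at used spins remove at most $3K$ particles per site. It remains to count the pairs of particles that lie on a fresh spin when it merges. Those already there at time $t$ have density at most $(1+o(1))p\rho(t)^2$. Every other pair is completed by an arrival at some time $s$. Cutting the fresh spin shows that their density is at most the integral of $(2+o(1))p\rho(s)$ against the rate of arrivals. We distinguish three kinds of arrival.
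\begin{itemize}
\item Arrivals by merges have total density at most $\rho(t)$. They contribute at most $(2+o(1))p\rho(t)^2$.
\item Arrivals by pair moves that involve a used spin contribute at most $CI$, by Eq.~\eqref{eq:hop}.
\item An arrival by a pair move of two fresh spins completes a pair only in a chain of three fresh spins with occupied inputs. Here we cut the whole chain. By Lemma~\ref{lem:cav} its inputs are occupied with probability at most $(1+o(1))\rho^3$, and Eq.~\eqref{eq:rate} gives the main term.
\end{itemize}

\emph{Proof of Eq.~\eqref{eq:lower}.} Cut a chain of three spins. By Proposition~\ref{prop:memory}, its inputs are occupied and are not hubs with probability $(1+o(1))\rho^3$. By Lemma~\ref{lem:fresh}, the chain is then fresh with probability $1-o(1)$. The number $n$ of further partners of its four other sites is independent of the branches of the inputs, and has mean $O(p\rho)=O(1)$.

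If $n=0$, the sequence described above occurs at the rate \eqref{eq:rate}. For general $n$, a split leads to the pair move and then to the merge with probability at least $(n+3)^{-2}$. By Appendix~\ref{app:acc}, outside a negligible event nothing else interferes and the merge occurs within time $z^{-1/2}$. Over such a time the integral in Eq.~\eqref{eq:lower} is negligible. A merge determines the pair move that completed its pair, so no merge is counted twice. \hfill$\square$

We can now close the argument. By Eq.~\eqref{eq:lower}, $\int zp^3\rho^2ds$ increases by at most $C$ while $\rho$ is halved. The whole integral is $O(\log p)$, so the third condition in Eq.~\eqref{eq:boot} is strict. Next, suppose that $p\rho(t')$ is below a small constant, and apply Eq.~\eqref{eq:upper} with $\rho(t)=2\rho(t')$. The last two terms are at most $\rho(t')/2$, so $t'\ge c_0/(zp^3\rho(t')^2)$. Therefore
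\begin{equation}\label{eq:min}
\rho(t)\ge c_0\min\big\{p^{-1},(zp^3t)^{-1/2}\big\}\ge c_0p^{-2+50\delta}\qquad(t\le\bar t).
\end{equation}
The fourth condition is strict too, and $\bar t=p^{1-\kappa}/z$.

Equation~\eqref{eq:plateau} follows from Eq.~\eqref{eq:min} and $p\rho\le C$. For $t_1\le t=o(1)$, Eq.~\eqref{eq:pi} gives $-\dot\rho\sim p\rho^2$ apart from a term of total size $3K=o(\rho)$. With Lemma~\ref{lem:first} this yields Eq.~\eqref{eq:step1}.

Finally fix a small $\epsilon>0$. By Eq.~\eqref{eq:lower}, $p\rho$ reaches $\epsilon^2$ within a time $O_\epsilon(1/(zp))$. On each later interval in which $\rho$ falls by a factor $1-\epsilon$, Eqs.~\eqref{eq:upper} and \eqref{eq:lower} give
\[
\Delta(\rho^{-2})=(1+O(\epsilon))\,\tfrac{40}3\,zp^3\Delta t .
\]
Summing these increments and letting $\epsilon\to0$ proves Eq.~\eqref{eq:step2}.

\section{Arrest at the threshold}\label{sec:threshold}

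We prove Proposition~\ref{prop:threshold}(a). Run two copies of the dynamics on the same hypergraph. In the second copy, resample the initial value and clock of each spin with probability $\tau$. The density of spins on which the copies differ at time $t$ is continuous in $\tau$, by locality, and vanishes at $\tau=0$.

On the tree, each spin belongs to an infinite set of spins that covers every site an even number of times. Flipping this set is a symmetry, so every spin is unbiased, and the density of differences at $\tau=1$ is $p/(2c)$. We may thus choose $\tau$ so that it equals $\mu=c_1p^{-2/(c-2)}$, with $c_1$ a small constant.

Suppose $2\rho(t)<\mu/\log p$. With high probability the copies differ on $m=(\mu+o(1))M$ spins, which cover at most $m/\log p$ sites an odd number of times. These spins therefore lie inside a set of $n=\lfloor(c+1/\log p)m/2\rfloor$ sites. The expected number of such sets of spins is at most
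\begin{equation}
\binom{pM/c}{m}\binom Mn\Big(\frac nM\Big)^{cm}\le\big[C\,p\,\mu^{c/2-1-1/(2\log p)}\big]^m\le\big[C'c_1^{c/2-1}\big]^m .
\end{equation}
For small $c_1$ this is exponentially small in $M$, a contradiction.

It remains to see that the energy cannot rise again. For $z=0$ this is obvious. For $z>0$, the free energy $\log(1/z)\,\E|\eta|-\text{(entropy of $\eta$)}$ is non-increasing on the finite graph. The entropy per site lies between $0$ and $\rho\log(\mathrm e/\rho)$. When $\rho\ge p^{-2}$ and $A\ge6$, this is at most $\frac12\rho\log(1/z)$. Hence
\begin{equation}\label{eq:mono}
\rho(t')\le\max\{2\rho(t),\,p^{-2}\}\qquad\text{for all }t'\ge t .
\end{equation}
Take $t=p^{1-\kappa}/z$ with $\kappa$ arbitrarily small. Together with part (a), this gives Eq.~\eqref{eq:end} and completes the proof of Theorem~\ref{thm:odd}. Theorem~\ref{thm:even} is proved in Appendix~\ref{app:even}, and part (b) of the proposition in Appendix~\ref{app:broadcast}.

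\section{Conclusions}

For connectivity three, large $p$ and low temperature, the two-step relaxation follows from the microscopic dynamics. Throughout the range of Eq.~\eqref{eq:step2}, the activation energy is the cost of a single defect. The further slowing down is entropic: a descent needs three suitably placed defects, while the CDA-2 rate is only quadratic in their density. This is the origin of the factor \eqref{eq:tau}. For even connectivity, flips that conserve the energy keep the defects mobile, and the simplest closure is enough.

Our proofs do not cover fixed $p$, odd connectivity above three, or temperatures close to $T_d$. They identify the final density only up to a factor $p^{o(1)}$. For $c=3$, reuse of spins becomes as frequent as fresh motion when $\rho$ is of order $p^{-2}$. A critical divergence of $\hat\tau$ would have to be found in that window.

\appendix

\section{Accidents}\label{app:acc}

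Up to time $p/z$, a spin makes $O(p)$ energy-raising flips in expectation, because they need low rings. Every other flip removes a particle. So the expected number of all flips of a spin is $O(p)$, and so is the expected time it spends with $u\ge2$. Flips with $u=0$ have expected number at most $pz^2$.

Put $s=z^{-1/2}$. Call a time $t$ \emph{bad} for $a$ if a spin of its zone has $u\ge2$ or a low ring during $[t,t+s]$. Call it bad also if such a spin has no ring with mark below $r(2)$ in one of the two halves of that interval. The value of $u$ changes only when the spin or an adjacent one flips. The expected measure of the bad times is therefore at most $s$ times an absolute power of $p$.

Insert a low ring of $a$ at a time that is not bad. If it causes a split, that split is pending. Until the next flip in the zone, the only spins there with $u\ge2$ are $a$ and the partners of its products. One of them flips within time $s/2$, so the outcome is normal. Any branch that the move has not entered evolves as it would without the inserted ring.

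By the Mecke formula for the Poisson process of low rings, the expected number of accidental splits of $a$ is at most $z$ times the expected measure of the bad times. This is $\sqrt z$ times an absolute power of $p$, which proves Lemma~\ref{lem:acc}.

\section{Proof of Proposition~\ref{prop:memory}}\label{app:memory}

All counts refer to $(t_1,\bar t]$. A merge or pair move is \emph{regular} if its spins are fresh and its sites other than the inputs are untouched. A move that involves a fresh spin and is not regular is \emph{exceptional}, and we include accidents among these. A \emph{seed} is a site that was occupied at $t_1$, or is first touched by a regular move, or belongs to an exceptional move. An early spin that moves after $t_1$ is \emph{revived}. Every touched site is a seed or lies on a revived spin.

We use the following densities:
\begin{center}
\begin{tabular}{ll}
$F$ & spins first used after $t_1$, called \emph{late};\\
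$X$ & exceptional moves;\\
$Y$ & revived spins;\\
$Z$ & seeds with another seed within early distance $8$.
\end{tabular}
\end{center}
Put $\varepsilon=p^{-2+7\delta}$. We derive a closed system of inequalities for $X,Y,Z,K$ and $I$.

\subsection{Chance encounters}

Merges have density at most $\rho(t_1)$. By Lemma~\ref{lem:cav}, pair moves of two fresh spins have density at most $C\int zp^2\rho^2\le\Lambda/p$. Thus
\begin{equation}\label{eq:F}
F\le Cp^{-1+\delta}+X,\qquad U\le\rho(t_1)+3(F+Y).
\end{equation}

Call a site \emph{exposed} if it is within early distance $8$ of a touched site, possibly itself. This has probability at most $\Lambda U$. Consider the moves of fresh spins only in which a site other than an input is already exposed. After cutting the spins of the move, exposure is an event of that site's own branch. Such merges therefore have density at most $CpU^2\cdot\Lambda U$, and such pair moves at most $(\Lambda/p)\cdot\Lambda U$. Both bounds are at most $\Lambda p^{-2+6\delta}$.

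These moves include every exceptional merge or pair move whose spins are all fresh. They also include every regular move that creates a seed within early distance $8$ of another.

For a pair move with one used and one fresh spin, cut the fresh one. There are at most $4p$ choices for it and its input, so these moves have density at most $CI$. Adding the initial pairs of Lemma~\ref{lem:first}, we obtain
\begin{equation}\label{eq:XZ}
X\le\varepsilon+CI,\qquad Z\le\varepsilon+\Lambda X .
\end{equation}

\subsection{Hubs}

For $p^\delta\le H\le H_*$, call $v$ an $H$-hub once $h_v\ge H$. Put $W(H)=\E(h_v(\bar t)-H)^+$, and let $N_H$ be the density of departures from $H$-hubs through fresh spins.

First, particles leave hubs as fast as they leave other sites. There are $4p(p-1)$ chains of two spins with input $v$. Cut one of them. Its other input is occupied and is not a hub with probability at least $\rho/3$. By Lemma~\ref{lem:fresh}, the chain is then fresh with probability $1-o(1)$, whatever the history of $v$.

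For $t\ge1$, the other sites of the chain have a bounded number of further partners with probability at least $\frac12$. A low ring of the spin at $v$ then produces the pair move with probability at least $c_0$. The times before $1$ contribute negligibly to the integral in $h_v$. Using Lemma~\ref{lem:cav}(c),
\[
N_H\ge c_0\,\E\int zp^2\rho\,\xi_v\mathbf 1\{h_v\ge H\}\,dt .
\]
Since $h_v$ jumps by at most one, it follows that $W(H)\le CN_H+\Prob(h_v\ge H)$.

Second, a particle that leaves the $H$-hubs must have entered them. A hop from one $H$-hub to another through a used spin does not change their population. The population gains a particle in the following ways:
\begin{itemize}
\item an occupied site becomes an $H$-hub, with density at most $\Prob(h_v\ge H)$;
\item a particle arrives through a fresh spin, which is exceptional because hubs are touched;
\item a particle arrives by a merge at a used spin;
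\item a particle hops in through a used spin from a site that is not an $H$-hub.
\end{itemize}
By Eqs.~\eqref{eq:occ} and \eqref{eq:hop}, the last case has density at most $Cp^{-24\delta}\,\E[\deg v;\,h_v\ge H]$, evaluated at $\bar t$.

A used spin at $v$ is early, or belongs to the move that first touched $v$, or is counted in $n_v$, or was first used in an exceptional move. Hence
\[
\E[\deg v;\,h_v\ge H]\le\E[h_v+\Lambda;\,h_v\ge H]+CX\le4W(H/2)+CX .
\]
Also $\Prob(h_v\ge H)\le2W(H/2)/H$. So the total gain is at most $Cp^{-\delta}W(H/2)+C(X+K)$. It bounds both $N_H$ and the population of the $H$-hubs at any time. Therefore
\[
W(H)\le Cp^{-\delta}W(H/2)+C(X+K).
\]
We iterate this from the trivial bound $W(0)\le Cp$. The choice of $H_*$ gives
\begin{equation}\label{eq:W}
W(H_*/2)\le C(X+K+\varepsilon),\qquad\Prob(h_v\ge H_*)\le Cp^{-\delta}(X+K+\varepsilon).
\end{equation}
The density of particles on hubs is likewise at most $C(X+K+\varepsilon)$.

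Now split the integral $I$ according to whether $v$ is a hub. By Lemma~\ref{lem:cav}(c),
\[
I\le\frac{H_*}p(\Lambda U+3F)+4p^{-\delta}W(H_*).
\]
With Eqs.~\eqref{eq:F}--\eqref{eq:W} this yields
\begin{equation}\label{eq:XI}
X+I\le C\varepsilon+Cp^{-\delta}K .
\end{equation}

\subsection{The energy that used spins can release}

This step is deterministic, and we carry it out on the finite graph. The $o(M)$ moves near short cycles do not affect densities.

Call a site \emph{free} once it lies on a revived spin. Let $\Phi$ be the smallest number of occupied non-free sites that can be obtained from $\xi$ by flipping a set of currently late spins. The excess $J=|\xi|-\Phi$ is non-negative and vanishes at $t_1$.

We view a move as first enlarging the sets of free sites and late spins, and then flipping. The flip leaves $\Phi$ unchanged: a late spin is absorbed in the minimum, and a revived spin has only free sites.

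A regular move does not increase $J$. Its untouched sites are empty, are not free, and lie on no other late spin. Consider a set of spins in the definition of $\Phi$, and delete from it the spins of the move.
\begin{itemize}
\item For a pair move, deleting one spin or both empties two untouched sites and fills at most two inputs. So admitting these spins does not lower $\Phi$.
\item For a merge with $u=2$, deletion empties one untouched site and fills at most two inputs. So $\Phi$ drops by at most one, while $|\xi|$ drops by one.
\item For a merge with $u=3$, $\Phi$ drops by at most three, while $|\xi|$ drops by three.
\end{itemize}

An exceptional move increases $J$ by at most $C$. Freeing an untouched site does not change $\Phi$. A touched site that becomes free is a seed, and freeing it lowers $\Phi$ by at most one. Apart from this, a pair move of used spins preserves $J$, and a merge at a used spin lowers it by at least one. Since $J\ge0$,
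\begin{equation}\label{eq:K}
K\le Q+CX,
\end{equation}
where $Q$ is the density of seeds on revived spins.

Each connected cluster of revived spins contains at least two seeds. To see this, take the first move that revives one of its spins. If the move is exceptional, all its sites are seeds. Otherwise its early spins contain two touched sites: two inputs, or an input and a junction shared with a late spin. These sites were not yet free, so they are seeds.

A seed counted in $Q$ but not in $Z$ is therefore the start of a path of four revived spins. The paths of different such seeds are disjoint, so $Q\le Z+Y/4$. Moreover $Y\le K+X+Y'$, where $Y'$ counts the spins revived by a pair move of two used spins. Substituting in Eq.~\eqref{eq:K} gives
\begin{equation}\label{eq:KY}
K+Y\le C(Z+X+Y').
\end{equation}

The input of a spin counted in $Y'$ has another touched site within early distance two, namely the junction or the other input. Touched sites with this property have density at most $Z+\Lambda Y$. Before such a site becomes a hub, Eqs.~\eqref{eq:occ} and \eqref{eq:hop} bound the expected number of hops through its early spins by $\Lambda p^{-24\delta}$. Each hub accounts for at most $\Lambda$ revived spins. By Eq.~\eqref{eq:W},
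\begin{equation}\label{eq:Yp}
Y'\le\Lambda p^{-\delta}(Z+Y+X+K+\varepsilon).
\end{equation}

Equations~\eqref{eq:XZ}, \eqref{eq:XI}, \eqref{eq:KY} and \eqref{eq:Yp} give $K+Y\le\Lambda\varepsilon+\Lambda p^{-\delta}(K+Y)$. Hence $K$, $Y$, $X$ and $I$ are at most $\Lambda\varepsilon$, and so is the density of particles on hubs. Equation~\eqref{eq:F} then bounds $U$. \hfill$\square$

\section{Even connectivity}\label{app:even}

Let $c=2k$ and $t\le p^{1/(k-1)-\kappa}$, where we may assume $\kappa$ small. Constants and powers of $p$ may now depend on $c$. Flips with $u<k$ are negligible. A spin is now used as soon as it flips, so Lemma~\ref{lem:cav}(a) holds exactly.

Put $\lambda=p\rho^{k-1}$ and $\tau=\log^2p/\lambda$. An occupied site is \emph{young} at time $t$ if it received a particle through a fresh spin during $(t-\tau,t]$. We work as long as $\phi/2\le\rho\le2\phi$. Then $\lambda\ge c_0p^{\kappa/2}$ and
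\[
\int_0^t\rho^kds\le\frac\Lambda p,\qquad\int_0^t\rho^{k-1}ds\le\frac C\lambda,\qquad\int_0^t\rho^2ds\le\frac{\Lambda\rho}{\lambda}.
\]
Choose $t_0=\Lambda/p$ so that $\tau\le t/2$ for $t\ge t_0$. From $2t_0$ on, we also require that at least half of the occupied sites be young. Both requirements will hold strictly, so by continuity they never fail.

The probability $\vartheta$ that a spin is used satisfies $\vartheta\le C\int(\rho+\vartheta)^k$, so $\vartheta\le\Lambda/p$. Cavity and true probabilities thus differ by at most $\Lambda/p\le\Lambda\rho/\lambda$. Arrivals through fresh spins have rate at most $C\lambda\rho$ for any history of the receiving branch. Therefore, in the true and in the cavity process,
\begin{equation}\label{eq:young}
\Prob(v\text{ young at }t,\ \eta_v(s)=1)\le\Lambda\rho(t)\rho(s)\qquad(t\ge t_0,\ s\le t-\tau).
\end{equation}

\emph{Particles leave quickly.} Cut a spin at $v$, and condition on $k-1$ given other sites being young. Whatever the history of $v$, an earlier flip of the spin needs a ring in the last $\tau$, or an earlier ring with $k-1$ of the other sites occupied. By Eq.~\eqref{eq:young} this has probability at most $\tau+\Lambda\int\rho^{k-1}=o(1)$. Before $2t_0$ we use instead that the spin has probably not rung at all.

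As in Lemma~\ref{lem:cav}(c), $\deg v\le p/2$ except with negligible probability. So, whatever the history of its site, a particle leaves through a fresh spin at rate at least $c_0\lambda$. Stays longer than $\tau$ are negligible.

\emph{Almost all occupied sites are young.} Let $R$ be the density of particles that arrived through a used spin. A flip creates at most as many particles as it removes. So $R$ can grow only when a used spin flips with an input not counted in $R$. For $t\ge t_0$ such an input is young. Its expected number of used spins per site is at most $C\tau\lambda\rho\,(1+p\vartheta)\le\Lambda\rho$. Hence
\[
\dot R\le\Lambda\rho-c_0\lambda R,
\]
and $R\le\Lambda\rho/\lambda$ for $t\ge2t_0$. The fraction of occupied sites that are not young is thus at most $\Lambda/\lambda$.

\emph{The rates are those of the closure.} Let $b_u=\binom cu\rho^u(1-\rho)^{c-u}$, and write $g_ub_u$ for the probability that a spin holds $u$ particles. For $u<k$, the bound on $\vartheta$ gives $g_u\le1+\Lambda/\lambda$. For $u>k$, restrict to young sites in the cavity process. By Eq.~\eqref{eq:young} the spin is then fresh except with probability $\tau+\Lambda\int\rho^k$. This gives $g_u\ge1-\Lambda/\lambda$, which is immediate before $2t_0$.

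The matching upper bound comes from entropy. Start the finite system from independent fair $\eta_v$, which gives the same local limit. Let $\mathcal H$ be the relative entropy per site of its law with respect to the product measure of the same density. The time derivative of the reference measure does not contribute to $\dot{\mathcal H}$, because the densities agree. Applying $\log x\le x-1$ to each transition gives, in the limit $M\to\infty$,
\begin{equation}
0\le\mathcal H(t)\le\frac pc\int_0^t\sum_{u>k}r(u)\,b_u\,(g_{c-u}-g_u)\,ds .
\end{equation}
The term $u=k$ vanishes, and the terms $u<k$ are negligible. Combining this with the one-sided bounds on $g_u$, we find
\[
\int_0^t|\dot\rho+\mathcal F(\rho)|\,ds\le Cp\int_0^t\sum_{u>k}b_u|g_u-1|\,ds\le\Lambda\int_0^t\rho^2ds\le\frac{\Lambda\rho(t)}{\lambda(t)} .
\]
Since $\mathcal F$ is increasing, $|\rho-\phi|$ is bounded by the left-hand side. So $\rho\sim\phi$. The last claim of Theorem~\ref{thm:even} follows from Eq.~\eqref{eq:mono} and Proposition~\ref{prop:threshold}(a). \hfill$\square$

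\section{Broadcasting at large $p$}\label{app:broadcast}

In the paramagnetic measure on the tree, plaquettes are unsatisfied independently with probability $\rho\le\frac12$. Take $c=3$. Consider the channel from a spin to the boundary at depth $\ell$ through one of its plaquettes, and let $B_\ell$ be its Bhattacharyya parameter. This parameter is multiplicative for independent observations of one bit, and subadditive when the parity of independent bits is inferred \cite{Arikan}. Hence
\[
B_{\ell+1}\le2\sqrt\rho+(p-1)B_\ell^2,\qquad B_0=0 .
\]
If $\rho\le1/(64p^2)$, induction gives $B_\ell\le4\sqrt\rho$ for all $\ell$, and the correlation persists.

Conversely, let $y_\ell$ be the probability that the message of this channel is exactly unbiased. At depth one all messages have the same strength. A spin whose two incoming messages disagree is therefore unbiased, and so is a spin whose two incoming messages are unbiased. One unbiased spin makes the message of its plaquette unbiased. Thus
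\[
y_2\ge1-\big(1-2\rho(1-\rho)\big)^{p-1},\qquad y_{\ell+1}\ge1-(1-y_\ell^2)^{p-1}.
\]
For large $p$ and $\rho\ge2/p^2$ we have $y_2\ge2/p$. The map $y\mapsto1-(1-y^2)^{p-1}$ is increasing and exceeds $y$ on $[2/p,1)$. So $y_\ell\to1$ and the correlation vanishes. This proves Proposition~\ref{prop:threshold}(b). \hfill$\square$

\end{document}
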